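\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\slp}{|\breve\nabla f|}
\newcommand{\ue}{\underline\eta}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\title{Exact slope conditions for error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard sufficient conditions for a linear error bound require a slope of the function to be bounded below by a constant. We replace the constant by an arbitrary measurable function of the ratio between the function value and the distance to the solution set. We show that such a condition guarantees an error bound for all lower semicontinuous functions on complete metric spaces if and only if an integral test of Osgood type is satisfied, and we compute the largest radius on which the bound is guaranteed. The results cover linear and nonlinear error bounds, local and nonlocal slopes, Clarke subdifferentials and, for lower semicontinuous thresholds, Fr\'echet subdifferentials. For thresholds depending on the distance alone, we find the best lower estimate of the function implied by the local slope, with no continuity or monotonicity assumption. The sufficient conditions in the three main theorems of Cuong and Kruger are special cases.
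\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 49K40; 90C30

\section{Introduction}

An error bound estimates the distance to the solution set of an inequality by the residual. Such estimates underlie much of the convergence and stability theory in optimization. For functions without special structure they are usually derived from lower bounds on slopes or subdifferentials; see \cite{Iof00,AzeCor04,Kru15,Han26} for the linear theory and \cite{CorMot08,NgaThe08,BDLM10,AzeCor14,YaoZhe16,AzeCor17,KLYZ19,ZhaZhe19} for the nonlinear one.

Throughout, $X$ is a complete metric space, $f:X\to\R\cup\{+\infty\}$ is lower semicontinuous, and $\bx$ is a point of $S:=[f\le0]=\{u\in X\mid f(u)\le0\}$. Sets such as $[0<f<\mu]$ are defined in the same way, and $B_\delta(\bx)$ is the open ball, with $B_{+\infty}(\bx)=X$. We write
\[
s(u):=d(u,S),\qquad w(u):=\frac{f(u)}{s(u)}\quad(u\notin S).
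\]
The family of increasing homeomorphisms of $\R_+$ having a continuous positive derivative on $]0,+\infty[$ is denoted by $\mathcal C^1$.

\begin{definition}
Let $\varphi\in\mathcal C^1$ and $\delta,\mu\in]0,+\infty]$. We say that $f$ has a \emph{$\varphi$-error bound} at $\bx$ with $\delta$ and $\mu$ if $s(x)\le\varphi(f(x))$ for all $x\in B_\delta(\bx)\cap[0<f<\mu]$. When $\varphi(t)=t/\tau$ with $\tau>0$, we speak of a \emph{$\tau$-error bound}. If $\delta$ and $\mu$ are not mentioned, the property is meant to hold for some values of them.
\end{definition}

Cuong and Kruger \cite{CK} unified the general sufficient conditions in three theorems. Let $\slp$ be one of the four slopes recalled in Section~\ref{S2}, and let $\alpha\in]0,1]$. Their linear theorem \cite[Theorem~3.2(i)]{CK} gives a $\tau$-error bound with $\delta/(1+\alpha)$ and $\mu$ whenever
\begin{equation}\label{old}
\slp(u)\ge\tau/\alpha\quad\text{for all }u\in B_\delta(\bx)\cap[0<f<\mu]\text{ with }\max\{\alpha,1-\alpha\}\,w(u)<\tau.
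\end{equation}
The sufficient conditions in their nonlinear theorems \cite[Theorems~4.1 and~5.1]{CK} are deduced from this one.

Condition \eqref{old} is unchanged when the metric and the function (together with $\delta$ and $\mu$) are multiplied by the same number. A threshold that depends on $f(u)$ and $s(u)$ and has this invariance is a function of $w(u)$. We therefore study the condition
\begin{equation}\label{test}
\slp(u)\ge\eta(w(u))\quad\text{for all }u\in B_\delta(\bx)\cap[0<f<\mu]\text{ with }w(u)<\tau,
\end{equation}
and ask for which $\eta$ it guarantees a $\tau$-error bound, and on which ball.

Our main result, Theorem~\ref{main}, answers both questions for every measurable $\eta$. For the local slope, \eqref{test} guarantees a $\tau$-error bound if and only if $\eta(t)>t$ on $]0,\tau[$ and $1/(\eta(t)-t)$ is integrable on some right neighbourhood of each point of $[0,\tau[$. The best radius is then $\delta/(1+\lambda(\tau))$, where
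\[
\lambda'(t)=\max\left\{\frac{1+\lambda(t)}{\eta(t)+t},\ \frac{1-\lambda(t)}{\eta(t)-t}\right\},\qquad\lambda(0)=0.
\]
For the nonlocal slope, the integral and the radius have to be computed from the greatest nondecreasing minorant of $\eta$.

In particular, the threshold need not be bounded away from zero. The choice $\eta(t)=\sqrt{\tau t}$ is smaller than every constant allowed in \eqref{old}, and it gives the same constant $\tau$ on $B_{\delta/4}(\bx)$. A constant $\eta$ gives the theorem of Cuong and Kruger and shows that their radius is optimal.

Theorem~\ref{nonlin} carries the characterization over to nonlinear error bounds. Theorem~\ref{alt} concerns the `alternative' conditions $\slp(u)\ge\nu(s(u))$, studied in \cite{CorMot08,AzeCor14,YaoZhe16,AzeCor17,ZhaZhe19,KLYZ19,CK}, and gives the best lower estimate of $f$ that they imply. One consequence is that the concavity of $\varphi$ in \cite[Corollary~5.2]{CK} can be replaced, for local slopes, by the condition $t\varphi'(t)\to0$ as $t\downarrow0$, and by nothing weaker.

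Necessity and optimality in this paper refer to the threshold: they describe what a condition guarantees over the whole class of spaces and functions. We do not change the necessary conditions for an individual function given in \cite{CK}.

Several ideas are borrowed. Starting from a statement with a fixed point $x$ goes back to Ioffe \cite{Iof00}, and the simultaneous treatment of four slopes is taken from \cite{CK}. The reduction of nonlinear bounds to linear ones is the change of function of Az\'e and Corvellec \cite{AzeCor17}. Integral conditions on weights appear in Zhong's variational principle \cite{Zho97} and in the change of metric of \cite{CorMot08,AzeCor14}; there the weight is a function of a distance rather than of the ratio $w$. Semicontinuous majorants are used below as in the classical construction of Perron major functions. The proof of Theorem~\ref{alt} combines a comparison of slopes, in the spirit of \cite{DLS23,IvaZla23}, with the optimal control formula for eikonal equations; cf.\ \cite{GHN15}.

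Section~\ref{S2} collects the tools and describes the planar functions used as examples. Linear error bounds are treated in Section~\ref{S3}, nonlinear ones in Section~\ref{S4}, and the alternative conditions in Section~\ref{S5}.

\section{Preliminaries}\label{S2}

We write $a_+:=\max\{a,0\}$ and $f_+:=\max\{f,0\}$, and use the conventions $1/0=+\infty$ and $1/(+\infty)=0$. Measurability refers to the Lebesgue measure.

Let $0<f(u)<+\infty$. The \emph{slope} and the \emph{nonlocal slope} of $f$ at $u$ are
\[
|\nabla f|(u):=\limsup_{v\to u,\,v\ne u}\frac{[f(u)-f(v)]_+}{d(u,v)},\qquad
|\nabla f|^\diamond(u):=\sup_{v\ne u}\frac{[f(u)-f_+(v)]_+}{d(u,v)},
\]
with $|\nabla f|(u)=0$ at isolated points. In a Banach space we also use $|\partial^Ff|(u):=d(0,\partial^Ff(u))$ and $|\partial^Cf|(u):=d(0,\partial^Cf(u))$, where $\partial^F$ and $\partial^C$ are the Fr\'echet and Clarke subdifferentials. The latter consists of the continuous linear functionals majorized by
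\begin{equation}\label{CR}
f^\circ(u;z):=\lim_{\eps\downarrow0}\ \limsup_{\substack{(v,\beta)\to(u,f(u))\\ f(v)\le\beta,\ t\downarrow0}}\ \inf_{\|z'-z\|<\eps}\frac{f(v+tz')-\beta}{t}.
\end{equation}

The symbol $\slp$ stands for one of $|\nabla f|^\diamond$, $|\nabla f|$, $|\partial^Cf|$ and $|\partial^Ff|$. The third choice is allowed when $X$ is Banach, and the fourth when $X$ is Asplund. The last three are called \emph{local slopes}.

\begin{lemma}[{\cite[Lemmas~2.2 and~2.3]{CK}}]\label{slopes}
Let $0<f(u)<+\infty$.
\begin{enumerate}
\item $|\nabla f|(u)\le|\nabla f|^\diamond(u)$. If $X$ is Banach, then $|\partial^Cf|(u)\le|\nabla f|(u)\le|\partial^Ff|(u)$.
\item If $X$ is Asplund, then $|\nabla f|(u)\ge\liminf_{v\to u,\,f(v)\to f(u)}|\partial^Ff|(v)$, where $v=u$ is allowed.
\item If $\varphi\in\mathcal C^1$, then $|\breve\nabla(\varphi\circ f_+)|(u)=\varphi'(f(u))\slp(u)$ for each local slope.
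\end{enumerate}
\end{lemma}

\begin{lemma}[Ekeland \cite{Eke74}]\label{EVP}
Let $Z$ be a complete metric space, $\Phi:Z\to\R$ be lower semicontinuous and bounded below, $x\in Z$ and $\eps>0$. There is a $u\in Z$ such that $\Phi(u)\le\Phi(x)$ and $\Phi(v)+\eps d(v,u)>\Phi(u)$ for all $v\in Z\setminus\{u\}$.
\end{lemma}

The next lemma is the Vitali--Carath\'eodory theorem \cite[Theorem~2.25]{Rud87}. The strict inequality is obtained by adding a small constant.

\begin{lemma}\label{VC}
Let $I$ be a bounded interval, $h:I\to\R_+$ be integrable, and $\eps>0$. There are a bounded upper semicontinuous $h_1:I\to\R_+$ and a lower semicontinuous $h_2:I\to]0,+\infty]$ such that $h_1\le h<h_2$ everywhere and $\int_I(h_2-h_1)<\eps$.
\end{lemma}

Let $g:[0,\rho]\to\R_+$ be nonincreasing and right-continuous, hence lower semicontinuous. We say that $g$ \emph{falls at rate} $k\in\R_+$ at $r\in[0,\rho[$ if
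\[
\liminf_{\substack{r_1,r_2\to r,\ r_1<r_2\\ g(r_1)\to g(r)}}\frac{g(r_1)-g(r_2)}{r_2-r_1}\ge k.
\]
The next lemma allows us to prescribe both $f$ and $s$ along a segment.

\begin{lemma}\label{model}
Let $g$ be as above, $\sigma:\R\to\R_+$ be $1$-Lipschitz, and $g(r)>0$ whenever $r\in[0,\rho]$ and $\sigma(r)>0$. On $\R^2$ with the norm $\|(r,y)\|=|r|+|y|$, define
\[
f(r,y):=\begin{cases}0&\text{if }|y|\ge\sigma(r),\\ g(r)&\text{if }r\in[0,\rho]\text{ and }y=0<\sigma(r),\\ +\infty&\text{otherwise.}\end{cases}
\]
Then $f$ is lower semicontinuous and $s(r,0)=\sigma(r)$. If $\sigma(r)>0$ and $g$ falls at rate $k$ at $r\in[0,\rho[$, then all four slopes of $f$ at $(r,0)$ are at least $k$.
\end{lemma}

\begin{proof}
The set $S=\{(r,y)\mid|y|\ge\sigma(r)\}$ is closed. The function $f$ is the minimum of the indicator function of $S$ and a lower semicontinuous function with domain $[0,\rho]\times\{0\}$, so it is lower semicontinuous. Further, $s(r,0)=\inf_{r'}(|r-r'|+\sigma(r'))=\sigma(r)$.

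Consider \eqref{CR} with $u=(r,0)$ and $z=(1,0)$. The points $v$ eventually have the form $(r_1,0)$ with $r_1\in[0,\rho[$, and $g(r_1)\to g(r)$ by lower semicontinuity. Taking $z'=z$ gives $f^\circ(u;z)\le-k$. Hence $|\partial^Cf|(u)\ge k$, and Lemma~\ref{slopes}(i) applies.
\end{proof}

\section{Linear error bound conditions}\label{S3}

Fix $\tau>0$. A \emph{gauge} is a measurable function $\eta:]0,\tau[\to\R_+$. Its greatest nondecreasing minorant is $\ue(t):=\inf_{t\le z<\tau}\eta(z)$.

\begin{definition}\label{adm}
A gauge $\eta$ is \emph{admissible for the local slopes} if $\eta(t)>t$ for all $t\in]0,\tau[$ and
\begin{equation}\label{O}
\forall b\in[0,\tau[\quad\exists a\in]b,\tau[\ :\qquad\int_b^a\frac{dt}{\eta(t)-t}<+\infty.
\end{equation}
It is \emph{admissible for the nonlocal slope} if $\eta(t)>t$ for all $t\in]0,\tau[$ (so that $\ue(t)\ge t$) and \eqref{O} holds with $\ue$ in place of $\eta$.
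\end{definition}

Given a gauge with $\eta(t)>t$ for all $t$, set
\[
m(t):=\frac1{\eta(t)-t},\qquad p(t):=\frac1{\eta(t)+t},\qquad F(t,y):=\max_{c=\pm1}\frac{1+cy}{\eta(t)+ct}.
\]
The maximum is attained at $c=1$ if $y\eta(t)\ge t$, and at $c=-1$ if $y\eta(t)\le t$. Moreover,
\begin{equation}\label{onesided}
F(t,y)-F(t,y')\le p(t)(y-y')\quad\text{whenever }y\ge y'.
\end{equation}
Since $p(t)\le\min\{m(t),1/(2t)\}$, condition \eqref{O} makes $p$ integrable on $]0,\tau[$. In this case we put $E(t):=\exp\int_0^tp$.

\begin{lemma}\label{ODE}
If $\eta$ is admissible for the local slopes, then there is a unique absolutely continuous function $\lambda$ on $[0,\tau]$ such that $\lambda(0)=0$ and $\lambda'(t)=F(t,\lambda(t))$ a.e. It is strictly increasing.
\end{lemma}

\begin{proof}
Solutions are strictly increasing because $F>0$. Uniqueness follows from \eqref{onesided} and Gronwall's inequality.

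The function $F(t,\cdot)$ is $m(t)$-Lipschitz and $F(t,0)=m(t)$. Thus Carath\'eodory's existence theorem gives a solution on every interval $[0,a]$ on which $m$ is integrable. Suppose that $m$ is not integrable on $]0,\tau[$, and let $a_*>0$ be the supremum of such $a$. Then $\int_0^{a_*}m=+\infty$; when $a_*<\tau$, this follows from \eqref{O} with $b=a_*$. If $\lambda<1$ on $[0,a_*[$, the inequality $(1-\lambda)'\le-m(1-\lambda)$ shows that $\lambda(t)\to1$ as $t\uparrow a_*$. In any case, we obtain an absolutely continuous solution on some $[0,a]$ with $\lambda(a)=1$. The formula $\lambda(t)=2\exp\int_a^tp-1$ continues it to $[0,\tau]$.
\end{proof}

To a gauge that is admissible for $\slp$ we assign the number
\begin{equation}\label{R}
R:=\begin{cases}R^\circ(\eta):=1+\lambda(\tau)&\text{for the local slopes,}\\[1mm]
R^\diamond(\eta):=\exp\displaystyle\int_0^\tau\frac{dt}{\ue(t)+t}&\text{for the nonlocal slope.}\end{cases}
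\end{equation}
In both cases $1<R<+\infty$. If $\theta$ is a positive nondecreasing gauge and $1/(\theta(t)+t)$ is integrable, then replacing $\theta(r)$ by $\theta(t)$ under the integral gives
\begin{equation}\label{mono}
\Lambda_\theta(t):=\exp\Big(\int_0^t\frac{dr}{\theta(r)+r}\Big)-1\ge\frac t{\theta(t)}.
\end{equation}
Hence, for a nondecreasing admissible $\eta$, we have $\lambda=\Lambda_\eta$ and $R^\circ(\eta)=R^\diamond(\eta)$.

We begin with a single point $x$ at which the error bound inequality fails.

\begin{proposition}\label{fixed}
Let $\eta$ be admissible for $\slp$, and lower semicontinuous if $\slp=|\partial^Ff|$. Suppose that $0<f(x)<\tau s(x)$ and $f(x)<\mu$. Then there is a point $u\in[0<f<\mu]$ such that
\[
d(u,x)<(R-1)s(x),\qquad w(u)<\tau,\qquad\slp(u)<\eta(w(u)).
\]
\end{proposition}

\begin{proof}
It is enough to consider $|\nabla f|$ (the \emph{local case}) and $|\nabla f|^\diamond$ (the \emph{nonlocal case}). Indeed, by Lemma~\ref{slopes}(i), a point $u$ found for $|\nabla f|$ also serves for $|\partial^Cf|$. By Lemma~\ref{slopes}(ii) and the lower semicontinuity of $\eta$, a nearby point with a nearby value of $f$ serves for $|\partial^Ff|$.

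\emph{Step 1: two auxiliary functions.} We prove the following claims.

(A) There is a nondecreasing absolutely continuous $\Lambda:[0,\tau]\to\R_+$ with $\Lambda(w(x))<R-1$ such that, for each $z\in]0,\tau[$, there are $\kappa\in]z,\eta(z)[$ and $z'\in[0,z[$ satisfying
\begin{equation}\label{A}
(\kappa+ct)\Lambda'(t)\ge1+c\Lambda(t)\quad\text{for a.e. }t\in]z',z[\text{ and all }c\in[-1,1].
\end{equation}
In the nonlocal case one can take $z'=0$.

(B) For each $b\in[0,\tau[$, there are $a\in]b,\tau[$ and an integrable $h\ge0$ on $]b,a[$ such that, for each $z\in]b,a[$, there are $\kappa\in]z,\eta(z)[$ and $z''\in[b,z[$ satisfying
\begin{equation}\label{B}
(\kappa-t)h(t)\ge1\quad\text{for a.e. }t\in]z'',z[.
\end{equation}
In the nonlocal case one can take $z''=b$.

Note that both inequalities persist when $\kappa$ is increased.

Consider the local case. Given $\eps>0$, let $h_0(t):=F(t,\lambda(t))+\eps p(t)E(t)$. By Lemma~\ref{VC}, there is a lower semicontinuous $h_2>h_0$ with $\int_0^\tau(h_2-h_0)<\eps$. Set $\Lambda(t):=\int_0^th_2$. Then $\lambda\le\Lambda\le\lambda+\eps E$. Since $\lambda(w(x))<\lambda(\tau)$, we have $\Lambda(w(x))<R-1$ for small $\eps$. By \eqref{onesided},
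\[
F(z,\Lambda(z))\le h_0(z)<h_2(z)\quad\text{for every }z\in]0,\tau[.
\]
Choose a number $\beta$ with $F(z,\Lambda(z))<\beta<h_2(z)$. For $\kappa$ near $\eta(z)$ and $t$ near $z$, we have $h_2(t)>\beta$ and $(\kappa+ct)\beta>1+c\Lambda(t)$ for $c=\pm1$. This gives \eqref{A}, which is affine in $c$. In the same way, (B) holds with $a$ from \eqref{O} and any integrable lower semicontinuous $h>m$ on $]b,a[$.

In the nonlocal case, let $\theta:=(1-\eps)\ue$ and $\Lambda:=\Lambda_\theta$. Again $\Lambda(w(x))<R-1$ for small $\eps>0$. By \eqref{mono}, almost everywhere,
\[
\Lambda-t\Lambda'=\frac{\theta\Lambda-t}{\theta+t}\ge0,\qquad
\theta\Lambda'=1+(\Lambda-t\Lambda')\ge1+c(\Lambda-t\Lambda')\quad(|c|\le1).
\]
Thus \eqref{A} holds with $z'=0$ and any $\kappa\in]\max\{z,\theta(z)\},\eta(z)[$. For (B), take $a$ from Definition~\ref{adm}, $h(t):=2/(\ue(t)-t)$ and $\kappa:=(z+\eta(z))/2$. For $t<z$ we have $2(\kappa-t)>\eta(z)-t\ge\ue(t)-t$, as required.

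\emph{Step 2: descent.} Suppose that the required point does not exist. Define $L(u):=s(u)\Lambda(w(u))$ and
\[
Y:=\{u\notin S\mid f(u)\le f(x),\ w(u)\le w(x),\ L(u)+d(u,x)\le L(x)\}.
\]
Then $x\in Y$. Since $L(x)<(R-1)s(x)$, we have $\slp(u)\ge\eta(w(u))$ for all $u\in Y$.

Let $u\in Y$ and $z:=w(u)$, and let $\kappa$ and $z'$ be as in (A). As $\kappa<\slp(u)$, there is a $v\ne u$ with
\[
f_+(v)\le f(u)-\kappa\ell,\qquad\ell:=d(u,v).
\]
In the local case $\ell$ can be taken arbitrarily small. From $\kappa\ell\le zs(u)<\kappa s(u)$ we get $\ell<s(u)$, so $v\notin S$. Write $s(v)=s(u)+c\ell$ with $|c|\le1$. For $r\in[0,\ell]$, put
\[
\sigma(r):=s(u)+cr,\qquad\omega(r):=\frac{f(u)-\kappa r}{\sigma(r)}.
\]
Then
\begin{equation}\label{omega}
\omega'=-\frac{\kappa+c\omega}{\sigma}=-\frac{(\kappa+cz)s(u)}{\sigma^2}<0,\qquad0<w(v)\le\omega(\ell)<\omega(0)=z.
\end{equation}
We may assume that $\omega(\ell)>z'$. This is automatic in the nonlocal case, and holds for small $\ell$ in the local one. Since $\omega$ is a diffeomorphism onto its range, $\sigma\Lambda(\omega)$ is absolutely continuous, and \eqref{A} yields
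\[
(\sigma\Lambda(\omega))'=c\Lambda(\omega)-(\kappa+c\omega)\Lambda'(\omega)\le-1\quad\text{a.e.}
\]
Integrating and using the monotonicity of $\Lambda$, we obtain
\begin{equation}\label{step}
L(v)+d(u,v)\le L(u),\qquad w(v)<w(u),\qquad v\in Y.
\end{equation}

\emph{Step 3: descent at a positive distance from $S$.} Let $b:=\inf_Yw$. By \eqref{step}, this infimum is not attained. Take $a$ and $h$ from (B) and a point $y\in Y$ with $w(y)<a$. Define
\[
M(u):=\int_b^{w(u)}h-\ln s(u),\qquad Z:=\{u\in Y\mid w(u)\le w(y),\ M(u)\le M(y)\}.
\]
The function $w$ is lower semicontinuous on $X\setminus S$. Hence $L$ and $M$ are lower semicontinuous where defined, and $Y$ and $Z$ are closed in $X\setminus S$. Since $s\ge e^{-M(y)}$ on $Z$, the set $Z$ is closed in $X$. By Lemma~\ref{EVP}, there is a $u\in Z$ such that
\begin{equation}\label{min}
L(v)+d(u,v)>L(u)\quad\text{for all }v\in Z\setminus\{u\}.
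\end{equation}
Carry out Step~2 at this $u$ with a $\kappa$ satisfying both \eqref{A} and \eqref{B}. We may assume that $\omega(\ell)>z''$: in the local case we take $\ell$ small, and in the nonlocal case $\omega(\ell)\ge w(v)>b$ because $v\in Y$. By \eqref{omega} and \eqref{B},
\[
\Big(\int_b^{\omega}h-\ln\sigma\Big)'=-\frac{(\kappa+c\omega)h(\omega)+c}{\sigma}\le0\quad\text{a.e. on }[0,\ell].
\]
Thus $M(v)\le M(u)$ and $v\in Z$. Now \eqref{step} contradicts \eqref{min}.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $\eta$ be a gauge on $]0,\tau[$, and fix one of the four slopes $\slp$.
\begin{enumerate}
\item Let $\eta$ be admissible for $\slp$, and lower semicontinuous if $\slp=|\partial^Ff|$. Let $\delta,\mu\in]0,+\infty]$. If \eqref{test} holds, then $f$ has a $\tau$-error bound at $\bx$ with $\delta/R$ and $\mu$, where $R$ is given by \eqref{R}.
\item If $\eta$ is not admissible for $\slp$, then there are $X$, $f$ and $\bx$ such that \eqref{test} holds with $\delta=\mu=+\infty$, while $f$ has no $\tau$-error bound at $\bx$.
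\item If $\eta$ is admissible for $\slp$, $0<\delta<+\infty$ and $\delta'>\delta/R$, then there are $X$, $f$ and $\bx$ such that \eqref{test} holds with $\delta$ and $\mu=+\infty$, while $0<f(x)<\tau s(x)$ for some $x\in B_{\delta'}(\bx)$.
\end{enumerate}
In {\rm(ii)} and {\rm(iii)}, $X$ can be taken to be a normed space of dimension at most two.
\end{theorem}

\begin{proof}
Suppose that the inequality $\tau s(x)\le f(x)$ fails at some $x\in B_{\delta/R}(\bx)\cap[0<f<\mu]$. The point $u$ given by Proposition~\ref{fixed} satisfies $d(u,\bx)<R\,d(x,\bx)<\delta$ and violates \eqref{test}. This proves (i).

If $\eta(b)\le b$ for some $b\in]0,\tau[$, then $f(u):=b|u|$ on $\R$ proves (ii) for all four slopes. From now on we assume that $\eta(t)>t$ for all $t$.

Passing from $f$ to $u\mapsto kf(u/k)$, $k>0$, preserves slopes and ratios at corresponding points. For (iii), it is therefore enough to find, for each $\rho\in]0,R-1[$, an example in which \eqref{test} holds with $\delta=1+\rho$ and $w(x)<\tau$ at a point $x$ with $\|x-\bx\|=1$.

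\emph{Local slopes: a construction.} Let $b\in[0,\tau[$. Let $C\subset]b,\tau[$ be closed in $]b,\tau]$ and such that $\eta|_C$ is continuous. Let $c:]b,\tau[\to\{-1,1\}$ be measurable. Set $\xi(t):=1/(\eta(t)+c(t)t)$ on $C$ and $\xi:=0$ elsewhere. For $t\in]b,\tau]$, the function $\xi$ is bounded on $[t,\tau]$, and we define
\[
P(t):=\exp\int_t^\tau c\xi,\qquad Q(t):=\int_t^\tau P\xi.
\]
Almost everywhere,
\begin{equation}\label{PQ}
|P'|=-Q',\qquad(tP)'=P(1-ct\xi)\ge\eta P\xi.
\end{equation}
For $0\le r<Q(b+)$, put
\[
W(r):=\min\{t\in]b,\tau]\mid Q(t)=r\},\qquad\sigma(r):=P(W(r)),\qquad g(r):=W(r)\sigma(r).
\]
We have $Q(t)>r$ for all $t\in]b,W(r)[$. Consequently, $W$ is decreasing and right-continuous, and $C$ meets every left neighbourhood of $W(r)$, so that $W(r)\in C$. By \eqref{PQ}, $\sigma$ is $1$-Lipschitz, $\sigma(0)=1$, and
\[
g(r_1)-g(r_2)\ge(r_2-r_1)\min\{\eta(t)\mid t\in C\cap[W(r_2),W(r_1)]\}\qquad(r_1<r_2).
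\]
Suppose that $r_1<r_2$ tend to $r$ and $g(r_1)\to g(r)$. Then $W(r_1)\to W(r)$. Also $W(r_2)\to W(r)$, because $W(r_2)\le W(r_1)$ and $W$ is lower semicontinuous. As $\eta|_C$ is continuous,
\begin{equation}\label{falls}
g\text{ falls at rate }\eta(g(r)/\sigma(r))\text{ at }r,\qquad0<g(r)/\sigma(r)<\tau.
\end{equation}

\emph{Local slopes: assertion {\rm(ii)}.} Let \eqref{O} fail at $b$. By Lusin's theorem and monotone convergence, every interval $]b,a[$ contains a compact set on which $\eta$ has a continuous restriction and over which the integral of $m$ is at least $1$. Choose such sets $C_n$ with $\max C_{n+1}<\min C_n\to b$. Take $C:=\bigcup_nC_n$ and $c\equiv-1$. Then $P(b+)=0$ and $Q=1-P$, so $\sigma(r)=1-r$ on $[0,1[$.

Apply Lemma~\ref{model} with $\rho=1$, $g(1):=0$ and $\sigma(r):=(1-r)_+$ on $\R$. By \eqref{falls}, condition \eqref{test} holds with $\delta=\mu=+\infty$. The error bound inequality fails at every point $(r,0)$ with $0\le r<1$. As $r\uparrow1$, these points tend to $\bx:=(1,0)$ and their values tend to $0$.

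\emph{Local slopes: assertion {\rm(iii)}.} Take $b=0$ and a compact $C$. Let $c(t):=1$ if $\lambda(t)\eta(t)\ge t$, and $c(t):=-1$ otherwise. Then $\lambda'=(1+c\lambda)\xi$ a.e.\ on $C$. Thus $(P\lambda)'$ equals $P\xi$ a.e.\ on $C$, and $P\lambda'$ a.e.\ outside $C$. Since $c\xi\le p$, we have $P\le E(\tau)$, and
\[
R-1=\lambda(\tau)\le Q(0+)+E(\tau)\int_{]0,\tau[\setminus C}\lambda'.
\]
By Lusin's theorem, $C$ can be chosen so that $Q(0+)>\rho$. Restrict $g$ and $\sigma$ to $[0,\rho]$, and extend $\sigma$ by $(1+r)_+$ for $r<0$ and by $\sigma(\rho)$ for $r>\rho$. Lemma~\ref{model} and \eqref{falls} give the required example, with $\bx:=(-1,0)$ and $x:=(0,0)$.

\emph{Nonlocal slope: a construction.} Let $c\in\{-1,1\}$, $0\le b<a\le\tau$, and $\theta(t):=\inf_{t\le z<a}\eta(z)$. We claim that, for every number $N$ with $0<N<\int_b^adt/(\theta(t)+ct)$, there is a chain $a>t_0>\dots>t_n>b$ with
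\begin{equation}\label{chain}
\sum_{i=0}^{n-1}I_i>N,\qquad I_i:=\int_{t_{i+1}}^{t_i}\frac{dt}{\eta(t_i)+ct}.
\end{equation}
Choose $b'\in]b,a[$ such that the integral over $]b',a[$ still exceeds $N$. Choose finite sets $D_1\subset D_2\subset\cdots$ in $]b',a[$ such that the graph of $\eta$ over their union is dense in its graph over $]b',a[$. The functions $\theta_j(t):=\inf\{\eta(z)\mid z\in D_j,\ z\ge t\}$ decrease to $\theta(t)$ at every continuity point $t\in]b',a[$ of the monotone function $\theta$. By monotone convergence, $\int_{b'}^adt/(\theta_j(t)+ct)>N$ for some $j$. Let $t_0>\dots>t_{n-1}$ be the points of $D_j$ at which $\theta_j=\eta$, and let $t_n:=b'$. Then $\theta_j=\eta(t_i)$ on $]t_{i+1},t_i]$ and $\theta_j=+\infty$ on $]t_0,a[$. This proves \eqref{chain}.

Given a finite or infinite strictly decreasing sequence $(t_i)$ in $]0,\tau[$, put
\[
x_0:=1,\qquad x_{i+1}:=x_i\,\frac{\eta(t_i)+ct_i}{\eta(t_i)+ct_{i+1}}=x_ie^{cI_i}.
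\]
Define $f$ on $\R$ by $f(0):=0$, $f(x_i):=t_ix_i$, and $f:=+\infty$ elsewhere, and let $\bx:=0$. This function is lower semicontinuous if the sequence $(x_i)$ is finite or tends to $0$. We have $w(x_i)=t_i$ and $f(x_i)-f(x_{i+1})=\eta(t_i)|x_i-x_{i+1}|$. Hence $|\nabla f|^\diamond(x_i)\ge\eta(w(x_i))$ whenever $x_i$ has a successor.

\emph{Nonlocal slope: assertions {\rm(ii)} and {\rm(iii)}.} For (iii), use \eqref{chain} with $c=1$, $b=0$, $a=\tau$ and $N=\ln(1+\rho)$. Then $x_n>1+\rho$, so \eqref{test} holds with $\delta=1+\rho$, while $w(x_0)<\tau$.

For (ii), let \eqref{O} fail for $\ue$ at $b$, and take $c=-1$. For any $a\in]b,\tau[$, we have $\ue\ge\min\{\theta,a\}$ on $]b,a[$. Therefore
\[
\frac1{\ue(t)-t}\le\frac1{\theta(t)-t}+\frac1{a-t},
\]
and integration over $]b,(a+b)/2[$ shows that $\int_b^adt/(\theta(t)-t)=+\infty$. Apply \eqref{chain} repeatedly with $N=1$, each time taking as $a$ the last point of the previous chain. Concatenation gives an infinite sequence with $\sum_iI_i=+\infty$. Then $x_i\to0$, condition \eqref{test} holds with $\delta=\mu=+\infty$, and the error bound inequality fails at every $x_i$.
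\end{proof}

\begin{remark}\label{rem}
\begin{enumerate}
\item The constant gauge $\eta\equiv\tau/\alpha$, $\alpha\in]0,1]$, is admissible for all four slopes, with $R=1+\alpha$. Thus Theorem~\ref{main}(i) contains \cite[Theorem~3.2(i)]{CK} and replaces the factor $\max\{\alpha,1-\alpha\}$ in \eqref{old} by $1$. When $\delta=+\infty$, \cite{CK} does not assume that $S\ne\emptyset$, but this follows from \eqref{old} and Lemma~\ref{EVP} as soon as $[f<\mu]\ne\emptyset$.
\item Let $\eta(t):=\alpha^{-1}\tau^{1-\gamma}t^\gamma$ with $\alpha>0$ and $\gamma\in\R$. This gauge is admissible, for any of the slopes, if and only if $\gamma<1$ and $\alpha\le1$. With $k:=1/(1-\gamma)$,
\[
\begin{array}{ll}
R^\circ(\eta)=R^\diamond(\eta)=(1+\alpha)^k&\text{if }0\le\gamma<1,\\[1mm]
R^\circ(\eta)=2-(1-\alpha)^k,\quad R^\diamond(\eta)=1+\alpha&\text{if }\gamma\le0.
\end{array}
\]
In the second case $\ue\equiv\tau/\alpha$ and $\lambda(t)=1-(1-\alpha(t/\tau)^{1/k})^k\le t/\eta(t)$. So the local and nonlocal slopes can have different optimal radii.
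\item The gauge $\min\{\tau,\,t+\eps\sqrt t\}$ is admissible for every $\eps>0$. For comparison, the inequality $|\nabla f|^\diamond(u)\ge w(u)$ holds for every function.
\item Lower semicontinuity of $\eta$ is used only to pass to the Fr\'echet subdifferential. We do not know whether it can be dropped there.
\end{enumerate}
\end{remark}

If $f$ has no linear error bound at $\bx$, condition \eqref{old} yields points $u_n\to\bx$ at which both $w$ and the slope tend to zero. Theorem~\ref{main} relates the two rates.

\begin{corollary}
Suppose that $f$ has no $\tau$-error bound at $\bx$ for any $\tau>0$, and let $\eps>0$. Then there are points $u_n\notin S$ such that $u_n\to\bx$, $w(u_n)\to0$ and
\[
\slp(u_n)<w(u_n)\,|\ln w(u_n)|^{1+\eps}.
\]
The assertion is false for $\eps=0$.
\end{corollary}

\begin{proof}
For large $n$, the gauge $t|\ln t|^{1+\eps}$ on $]0,1/n[$ is continuous, increasing and admissible. By Theorem~\ref{main}(i), condition \eqref{test} fails with $\tau=\delta=1/n$ and $\mu=+\infty$. For the last assertion, take $f(u):=|u|e^{-1/|u|}$ on $\R$, with $f(0):=0$. Then $|f'|=w(1+|\ln w|)$ away from $0$.
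\end{proof}

\section{Nonlinear error bound conditions}\label{S4}

For $\varphi\in\mathcal C^1$, the relevant ratio is $w_\varphi(u):=\varphi(f(u))/s(u)$. In this section gauges are defined on $]0,1[$, and $\varphi(+\infty):=+\infty$.

\begin{theorem}\label{nonlin}
Let $\varphi\in\mathcal C^1$, $\delta,\mu\in]0,+\infty]$, and let $\eta$ be a gauge on $]0,1[$. Consider one of the following conditions, imposed at all $u\in B_\delta(\bx)\cap[0<f<\mu]$ with $w_\varphi(u)<1$:
\begin{itemize}
\item[\rm(a)] $|\nabla(\varphi\circ f_+)|^\diamond(u)\ge\eta(w_\varphi(u))$;
\item[\rm(b)] $\varphi'(f(u))\slp(u)\ge\eta(w_\varphi(u))$, where $\slp$ is a local slope, and $\eta$ is lower semicontinuous if $\slp=|\partial^Ff|$.
\end{itemize}
Let admissibility and $R$ refer to the nonlocal slope in case {\rm(a)} and to the local slopes in case {\rm(b)}.
\begin{enumerate}
\item If $\eta$ is admissible, the condition implies a $\varphi$-error bound at $\bx$ with $\delta/R$ and $\mu$.
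\item If $\eta$ is not admissible, some function satisfies the condition with $\delta=\mu=+\infty$ and has no $\varphi$-error bound at $\bx$.
\item If $\delta<+\infty$ and $\mu=+\infty$, the radius in {\rm(i)} cannot be increased for any $\varphi$ and any admissible $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\tilde f:=\varphi\circ f_+$ is lower semicontinuous, $[\tilde f\le0]=S$, and $[0<\tilde f<\varphi(\mu)]=[0<f<\mu]$. By Lemma~\ref{slopes}(iii), conditions (a) and (b) are exactly \eqref{test} for $\tilde f$, with $\tau=1$ and $\varphi(\mu)$ in place of $\mu$. A $\varphi$-error bound for $f$ is a $1$-error bound for $\tilde f$. So (i) follows from Theorem~\ref{main}(i). The examples in Theorem~\ref{main}(ii) and (iii) are nonnegative, and their compositions with $\varphi^{-1}$ prove (ii) and (iii).
\end{proof}

\begin{remark}
\begin{enumerate}
\item The gauge $\eta\equiv1/\alpha$ gives \cite[Theorem~4.1(i)]{CK}. For $\alpha=1$, (b) is then the Kurdyka--\L ojasiewicz inequality; cf.\ \cite{BDLM10,AzeCor17}. If $\varphi$ is concave, the inequality in (b) with $|\nabla f|^\diamond$ implies (a), by \cite[Lemma~2.3(ii)]{CK}.
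\item Let $q,\tau>0$, $\gamma<1$ and $\alpha\in]0,1]$. For $\varphi(t)=t^q/\tau$ and $\eta(t)=t^\gamma/\alpha$, condition (b) reads
\[
\alpha q\,f(u)^{q(1-\gamma)-1}s(u)^\gamma\,\slp(u)\ge\tau^{1-\gamma}.
\]
It yields the H\"older bound $\tau s(x)\le f(x)^q$, and Remark~\ref{rem}(ii) gives the optimal radius. The values $\gamma=0$ and $\gamma=1-1/q$ correspond to the two familiar types of conditions, involving only $f(u)$ or only $s(u)$; cf.\ \cite{KLYZ19}.
\end{enumerate}
\end{remark}

\section{Alternative nonlinear error bound conditions}\label{S5}

A threshold that depends on $s(u)$ alone is in general not of the form considered so far. Let $\nu:]0,+\infty[\to\R_+$ be integrable on bounded intervals, and set $\nu(t):=0$ for $t\le0$. For $t,\rho\in]0,+\infty[$, define
\begin{equation}\label{V}
V_\nu(t,\rho):=\inf_{a\ge0,\ |a-t|\le\rho}\left\{\Big|\int_a^t\nu\Big|+(\rho-|a-t|)\,\nu(a)\right\}.
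\end{equation}
The expression in braces equals $\int_0^\rho\nu(\sigma(r))\,dr$ for the path $\sigma$ that moves from $t$ to $a$ at unit speed and then stays at $a$. Taking $a=(t-\rho)_+$ shows that $V_\nu(t,\rho)\le\int_{t-\rho}^t\nu$. Equality holds if $\nu$ is nondecreasing, since $\sigma(r)\ge t-r$.

\begin{theorem}\label{alt}
Let $\nu$ be as above and $\rho\in]0,+\infty[$.
\begin{enumerate}
\item Let $\nu$ be lower semicontinuous if $\slp=|\partial^Ff|$, and nondecreasing if $\slp=|\nabla f|^\diamond$. Let $\alpha\in]0,1]$, $\psi(t):=\alpha\int_0^t\nu$, and $x\in[0<f<\mu]$. Suppose that
\begin{equation}\label{nu}
\slp(u)\ge\nu(s(u))
\end{equation}
for all $u\in B_\rho(x)\cap[0<f<\mu]$ with $f(u)<\psi(s(u))$. Then
\[
f(x)\ge\min\{\psi(s(x)),\,V_\nu(s(x),\rho)\}.
\]
For $\alpha=1$, the right-hand side equals $V_\nu(s(x),\rho)$.
\item Let $0<s_0\le d_0$ and $\eps>0$. There are a lower semicontinuous $f$ on a normed plane and points $\bx\in S$ and $x$ such that
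\[
\|x-\bx\|=d_0,\qquad s(x)=s_0,\qquad f(x)<V_\nu(s_0,\rho)+\eps,
\]
and \eqref{nu} holds for all four slopes on $B_{d_0+\rho}(\bx)\cap[0<f<+\infty]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $s_0:=s(x)$ and suppose that the estimate fails. We look for a point in the specified set at which \eqref{nu} is violated. As in Proposition~\ref{fixed}, it suffices to treat $|\nabla f|$ and $|\nabla f|^\diamond$.

We first choose a Borel function $k$ on $\R$, bounded on bounded sets, with $0\le k\le\nu$ and
\begin{equation}\label{k}
f(x)<\min\Big\{\alpha\int_0^{s_0}k,\ V_k(s_0,\rho)\Big\}.
\end{equation}
In the nonlocal case we take $k:=\nu$. In the local case we need $k$ to be upper semicontinuous. Fix $A$ with $f(x)<A<V_\nu(s_0,\rho)$, and let $I:=[(s_0-\rho)_+,s_0+\rho]$. Set
\[
k_1(a):=\frac{\big(A-|\int_a^{s_0}\nu|\big)_+}{\rho-|a-s_0|}
\]
in the interior of $I$, and $k_1:=0$ elsewhere. By \eqref{V}, $k_1\le\nu$. Also by \eqref{V}, $|\int_a^{s_0}\nu|>A$ at both endpoints of $I$, so $k_1$ is continuous. Let $k_0$ be the minorant of $\nu$ on $[0,s_0+\rho]$ given by Lemma~\ref{VC}, extended by zero. Then $k:=\max\{k_0,k_1\}$ is upper semicontinuous, $\int_0^{s_0}k\ge\int_0^{s_0}\nu-\eps$, and $V_k(s_0,\rho)\ge A-\eps$. Thus \eqref{k} holds for small $\eps$.

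For $t,r\ge0$, let $U(t,r)$ be the infimum of $\int_0^rk\circ\sigma$ over all $1$-Lipschitz paths $\sigma:[0,r]\to\R_+$ with $\sigma(0)=t$. A constant path gives $U(t,r)\le rk(t)$.

We claim that $U(s_0,\rho)\ge V_k(s_0,\rho)$. Let $\sigma$ be a path on $[0,\rho]$ starting at $s_0$, and let $\iota$ be the infimum of $k$ on its range. For any $a$ in this range, a change of variables gives
\[
\int_0^\rho(k\circ\sigma-\iota)\ge\int_0^\rho(k\circ\sigma-\iota)|\sigma'|\ge\Big|\int_a^{s_0}k\Big|-\iota|a-s_0|.
\]
Hence $\int_0^\rho k\circ\sigma\ge V_k(s_0,\rho)-\rho(k(a)-\iota)$. Since $k(a)-\iota$ can be made arbitrarily small, the claim follows.

Let $|t-t'|\le\ell$ and $r\le r'+\ell$. Preceding a path from $t'$ by an affine path of duration $\ell$ from $t$ to $t'$, we see that
\[
U(t,r)\le U(t',r')+\ell\sup_{[t-\ell,t+\ell]}k.
\]
If $k$ is nondecreasing, then $U(t,r)=\int_{t-r}^tk$ and $U(t',r')\ge\int_{t-\ell-r'}^{t-\ell}k$, so the supremum can be replaced by $k(t)$. Consequently, the function
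\[
G(u):=\min\Big\{\alpha\int_0^{s(u)}k,\ U\big(s(u),(\rho-d(u,x))_+\big)\Big\}
\]
satisfies
\begin{equation}\label{G}
G(u)-G(v)\le d(u,v)\,\sup\{k(t)\mid|t-s(u)|\le d(u,v)\},
\end{equation}
with $k(s(u))$ in place of the supremum in the nonlocal case. The function $G$ is continuous and bounded, and it vanishes on $S$ and outside $B_\rho(x)$. By \eqref{k} and the claim, $G(x)>f(x)$.

Choose $\beta\in]0,1[$ with $\Delta:=\beta G(x)-f(x)>0$, and then $\eps'\in]0,(1-\beta)\Delta/\rho[$. Apply Lemma~\ref{EVP} with $\eps'$ to $f_+-\beta G$ on $[f\le f(x)]$. The resulting point $u$ satisfies $f_+(u)+\Delta\le\beta G(u)$. Therefore $u\in B_\rho(x)$, $0<f(u)\le f(x)$, $f(u)<\psi(s(u))$ and $\rho k(s(u))\ge\Delta$. Moreover,
\[
f(u)-f_+(v)\le\beta(G(u)-G(v))+\eps'd(u,v)\quad\text{for all }v\in[f\le f(x)].
\]
Other points $v$ do not contribute to the slopes at $u$. By \eqref{G} and, in the local case, the upper semicontinuity of $k$,
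\[
\slp(u)\le\beta k(s(u))+\eps'<k(s(u))\le\nu(s(u)).
\]
This contradicts \eqref{nu}.

(ii) Choose $a$ for which the expression in \eqref{V}, with $t=s_0$, is less than $V_\nu(s_0,\rho)+\eps/3$. Let $\sigma$ be the corresponding path on $[0,\rho]$, extended to a nonnegative $1$-Lipschitz function on $\R$ with $\sigma(-d_0)=0$. By Lemma~\ref{VC}, there is a lower semicontinuous $h_2>\nu\circ\sigma$ on $[0,\rho]$ with $\int_0^\rho(h_2-\nu\circ\sigma)<\eps/3$. The function $g(r):=\eps/3+\int_r^\rho h_2$ falls at rate $\nu(\sigma(r))$ at each $r\in[0,\rho[$. Apply Lemma~\ref{model}, and take $\bx:=(-d_0,0)$ and $x:=(0,0)$.
\end{proof}

For a convex $\psi=\varphi^{-1}$, \cite[Theorem~5.1(i)]{CK} obtains the radius $\delta/(1+\alpha)$ from the inequality $\alpha\slp(u)\ge\psi'(s(u)/\max\{\alpha,1-\alpha\})$. The next corollary weakens this hypothesis and enlarges the set on which the bound holds.

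\begin{corollary}
Let $\psi\in\mathcal C^1$ be convex, $\alpha\in]0,1]$, and $\delta,\mu\in]0,+\infty]$. Suppose that $\alpha\slp(u)\ge\psi'(s(u))$ for all $u\in B_\delta(\bx)\cap[0<f<\mu]$ with $f(u)<\psi(s(u))$. Then $\psi(s(x))\le f(x)$ for all $x\in[0<f<\mu]$ such that
\[
d(x,\bx)+s(x)-\psi^{-1}\big((1-\alpha)\psi(s(x))\big)\le\delta.
\]
The last inequality holds, in particular, on $B_{\delta/(1+\alpha)}(\bx)$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{alt}(i) with $\nu:=\psi'/\alpha$ and $\rho:=s(x)-\psi^{-1}((1-\alpha)\psi(s(x)))$. We have $B_\rho(x)\subset B_\delta(\bx)$ and $V_\nu(s(x),\rho)=(\psi(s(x))-\psi(s(x)-\rho))/\alpha=\psi(s(x))$. By convexity, $\rho\le\alpha s(x)$.
\end{proof}

Finally, we identify the exact substitute for concavity in the local statement. Every concave $\varphi\in\mathcal C^1$ satisfies condition (i) below, because $t\varphi'(t)\le\varphi(t)$.

\begin{corollary}
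Let $\varphi\in\mathcal C^1$, and fix a local slope. The following assertions are equivalent:
\begin{enumerate}
\item $\lim_{t\downarrow0}t\varphi'(t)=0$;
\item for all $X$, $f$ and $\bx$, the function $f$ has a $\varphi$-error bound at $\bx$ provided that, for some $\delta,\mu>0$,
\[
\varphi'(\varphi^{-1}(s(u)))\,\slp(u)\ge1\quad\text{for all }u\in B_\delta(\bx)\cap[0<f<\mu].
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\psi:=\varphi^{-1}$. The inequality in (ii) is \eqref{nu} with $\nu=\psi'$, and (i) says that $\psi(a)/\psi'(a)\to0$ as $a\downarrow0$.

Assume (i), and let the inequality in (ii) hold with some $\delta<+\infty$ and $\mu$. Choose $a_0\in]0,\delta/4]$ such that $\psi(a)\le\delta\psi'(a)/4$ on $]0,a_0]$, and $\delta'>0$ such that $2\psi(\delta')\le\psi(a_0)$. Let $t\in]0,\delta'[$ and $\rho:=\delta/2$. For $0\le a\le a_0$, the expression in \eqref{V} is at least $|\psi(t)-\psi(a)|+\psi(a)\ge\psi(t)$. For $a>a_0$, it is at least $\psi(a_0)-\psi(t)\ge\psi(t)$. Hence $V_\nu(t,\rho)\ge\psi(t)$, and Theorem~\ref{alt}(i) gives a $\varphi$-error bound with $\delta'$ and $\mu$.

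If (i) fails, there are $\delta>0$ and a strictly decreasing sequence $a_n\to0$ with $\psi(a_n)\ge3\delta\psi'(a_n)$. On the Euclidean plane, set $f(r,0):=0$ for all $r$, $f(r,a_n):=\psi'(a_n)(2\delta-r)$ for $|r|\le\delta$, and $f:=+\infty$ elsewhere. This function is lower semicontinuous. At $(r,a_n)$ with $|r|<\delta$, the distance to $S$ is $a_n$ and each local slope equals $\psi'(a_n)$. So the inequality in (ii) holds with $\bx=(0,0)$ and $\mu=+\infty$. However, $f(0,a_n)=2\delta\psi'(a_n)<\psi(a_n)$ for all $n$, so there is no $\varphi$-error bound at $\bx$.
\end{proof}

\begin{remark}
Suppose that $\nu$ is bounded away from zero on compact subsets of $]0,+\infty[$ and $\int_0^{+\infty}\nu=+\infty$. Then $V_\nu(t,\rho)\to\int_0^t\nu$ as $\rho\to+\infty$. If \eqref{nu} holds on the whole of $[0<f<\mu]$, Theorem~\ref{alt}(i) therefore gives $f(x)\ge\int_0^{s(x)}\nu$ on this set. For continuous $\nu$, global estimates of this form are due to Corvellec and Motreanu \cite[Theorem~4.3]{CorMot08} and Az\'e and Corvellec \cite[Theorem~7.1]{AzeCor17}, and local ones are given in \cite{AzeCor14}. Theorem~\ref{alt} adds measurable thresholds and the exact value \eqref{V} for each finite $\rho$.
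\end{remark}

\end{document}
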